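# Clique-Based Lower Bounds without Logarithmic Loss for Inference on Classes of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwisthout, Bodlaender and van der Gaag proved that the Exponential Time Hypothesis excludes inference algorithms with exponent $o(\mathrm{tw}/\log \mathrm{tw})$, where tw is the treewidth of the moralised graph. They asked whether restricted graph structures can escape this bound. We study this question under the weaker assumption that finding $k$-cliques requires exponent $\Omega(k)$. Networks have explicit tables and arbitrary cardinalities, and evidence is allowed. We exclude exponent $o(\mathrm{tw})$ on every class of graphs that is closed under deleting variables and has bounded indegree and unbounded treewidth. For an arbitrary class, we show that either the size $J$ of the largest table in an optimal junction tree is polynomial in the input, or some fixed positive power of $J$ is unavoidable. This second statement is equivalent to our assumption. Among classes of bounded indegree and unbounded treewidth, the least exponent of $J$ is exactly the exponent per vertex of clique detection.

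## 1 INTRODUCTION

The standard method for exact inference in a Bayesian network is junction-tree propagation [1]. Its cost is governed by the largest table in the junction tree. We write $J$ for the size of this table in a best possible tree. If all variables have $d$ values and the moralised graph has treewidth tw, then $J=d^{\mathrm{tw}+1}$.

Kwisthout, Bodlaender and van der Gaag [2] showed that, under the Exponential Time Hypothesis (ETH), no algorithm for arbitrary networks $\mathcal B$ runs in time $f\cdot\|\mathcal B\|^{o(\mathrm{tw}/\log \mathrm{tw})}$, where $f$ depends only on the moralised graph. They left open whether an algorithm can do better by exploiting a property of the graph, such as planarity or a special configuration of arcs. Their logarithmic factor comes from a theorem of Marx [3] on constraint satisfaction, who conjectured that the factor can be removed on every class of graphs. The assumption now needs attention as well, since subexponential algorithms for 3SAT were reported in October 2026 [4, 5].

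We replace the ETH by one of its consequences, to which those algorithms are not known to extend: for some $\delta>0$, and for all $k\ge 3$, cliques of size $k$ cannot be detected in time $O(n^{\delta k})$. Under this assumption we prove two lower bounds. As in [2], tables are explicit, cardinalities are unbounded, and an instance may include evidence.

The first bound concerns classes of graphs that are closed under deleting variables. If such a class has bounded indegree and unbounded treewidth, then it admits no algorithm with running time $f\cdot\|\mathcal B\|^{o(\mathrm{tw})}$. This covers planarity of the moralised graph and, at bounded indegree, any list of forbidden induced arc configurations that leaves the treewidth unbounded. The same argument gives the bound conjectured by Marx for every class closed under induced subgraphs.

The second bound needs no closure property and no limit on the indegree. On any class, either $J$ is polynomial in $\|\mathcal B\|$, or there is an $a>0$ such that time $f\cdot J^a\cdot\|\mathcal B\|^{O(1)}$ is impossible. Up to the factor $f$ and a polynomial, junction-tree propagation is thus optimal on every class. We show that our assumption is also necessary for this conclusion, and for bounded indegree we determine the best constant in terms of the complexity of clique detection.

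Section 2 gives definitions and the results that we quote. Section 3 discusses earlier work and explains the approach. Section 4 proves a theorem on induced subgraphs of graphs of large treewidth, from which Section 5 derives the lower bounds. Section 6 concludes.

## 2 PRELIMINARIES

### 2.1 Bayesian networks

Let $D$ be a directed acyclic graph (DAG). The *family* $F_v$ of a node $v$ consists of $v$ and its parents, and a *sink* is a node without children. The *skeleton* of $D$ is obtained by ignoring directions. In the *moralised graph* $\mathrm{mor}(D)$, two nodes are adjacent if some family contains both. By the treewidth of $D$ we mean that of $\mathrm{mor}(D)$. A class of graphs or DAGs is *hereditary* if it is closed under deleting nodes.

A Bayesian network $\mathcal B$ on $D$ gives each node $v$ a set of $d_v\ge2$ values and a full table of rational conditional probabilities. Its encoding length $\|\mathcal B\|$ is therefore at least $\prod_{u\in F_v}d_u$ for every $v$. We use the decision problem of [2].

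POSITIVE INFERENCE
**Instance:** A Bayesian network $\mathcal B$, a value $x$ of one of its variables, and evidence $\mathbf e$ with $\Pr(\mathbf e)>0$.
**Question:** Is $\Pr(x\mid\mathbf e)$ positive?

A *tree-decomposition* of a graph $G$ is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. If the tree is a path, we have a *path-decomposition*. For non-negative vertex weights $\lambda$, we write $\lambda(X)=\sum_{v\in X}\lambda(v)$, and $w(G,\lambda)$ is the minimum, over all tree-decompositions, of the largest weight of a bag. Unit weights give $\mathrm{tw}(G)+1$. With logarithms to base 2, we define

$$J(\mathcal B)=2^{\,w(\mathrm{mor}(D),\,\log d)} .$$

A class $\mathcal D$ of DAGs is *narrow* if there is a constant $r$ with $J(\mathcal B)\le\|\mathcal B\|^r$ for all networks on members of $\mathcal D$. Otherwise it is *wide*. The *inference exponent* $\alpha(\mathcal D)$ is the infimum of all $a\ge0$ for which some algorithm decides POSITIVE INFERENCE on $\mathcal D$ in time

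$$f(D)\cdot J(\mathcal B)^a\cdot\|\mathcal B\|^b, \tag{1}$$

where $f$ is any function and $b\ge1$ is any constant. An optimal junction tree can be found by trying all elimination orders, so $\alpha(\mathcal D)\le1$ for every class.

### 2.2 Complexity theory

Algorithms are deterministic and run on a random-access machine. For fixed $k>h\ge2$, we reduce from the following problem.

$(h,k)$-CLIQUE
**Instance:** Disjoint sets $N_1,\dots,N_k$ of $n$ elements each, and a table stating which choices of $h$ elements from $h$ different sets are hyperedges.
**Question:** Are there $z_1\in N_1,\dots,z_k\in N_k$ of which every $h$ form a hyperedge?

Let $\kappa_h$ be the infimum of $c/k$ over all $k>h$ and $c\ge h$ such that $(h,k)$-CLIQUE can be decided in time $O(n^c)$. Then $0\le\kappa_h\le1$. The assumption of the introduction is that $\kappa_2>0$.

The ETH implies $\kappa_2>0$, by the standard reduction behind the clique lower bound of [6]. Indeed, if we split an $m$-vertex graph into $k$ groups and list the 3-colourings of each group, then 3-colourability becomes an instance of $(2,k)$-CLIQUE with $n=3^{\lceil m/k\rceil}$. The same grouping gives $\kappa_2>0$ if the $m\times m$ Clique problem needs time $2^{\delta m\log m}$ for some $\delta>0$. Szeider has proposed a hypothesis of the latter kind as a successor to the ETH; see the discussion in [7].

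It was recently shown that $\kappa_h<1$ for each $h$ [8]. The saving depends on $h$, and we know of no upper bound below 1 on $\sup_h\kappa_h$. Our theorems are unconditional statements about these constants.

### 2.3 Graph theory

Connected sets are non-empty, and $N[X]$ denotes $X$ together with its neighbours. Two vertex sets *touch* if they intersect or an edge joins them. A collection of sets is *scattered* if no two of its members touch. A *$t$-cross* consists of two scattered collections of $t$ connected sets each, such that every member of the first touches every member of the second. If all $2t$ sets are disjoint, they form an *induced $K_{t,t}$ minor*. The Hadwiger number $\mathrm{had}(G)$ is the largest number of disjoint connected sets that pairwise touch.

A *$(k,\ell)$-constellation* is a graph with an independent set $S$ of $k$ vertices whose removal leaves $\ell$ components, each a path, such that every vertex of $S$ has a neighbour on every one of these paths. The *$r$-wall* is the $r\times r$ hexagonal grid.

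Besides the theorems of Menger and Ramsey, the latter also in its bipartite form, we use the following facts.

**(F1)** Every graph $G$ has a collection of pairwise touching connected sets that cannot all be met by fewer than $\mathrm{tw}(G)+1$ vertices [9].

**(F2)** For fixed $s$, a graph with $z$ vertices and no $K_{s,s}$ subgraph has $O(z^{2-1/s})$ edges [10].

**(F3)** A graph with $z$ vertices and independence number $i$ has Hadwiger number at least $z/(2i)$ [11].

**(F4)** A graph $G$ with $z\ge2$ vertices has a path-decomposition with bags of size $O((\mathrm{tw}(G)+1)\log z)$ [12].

**(F5)** For every $z$, every sufficiently large square array of distinct real numbers has a $z\times z$ subarray with the following property. Either its rows or its columns can be ordered so that all entries of each are smaller than all entries of the next [13].

**(F6)** For all $k,\ell,r$ there is a $t$ such that every graph with an induced $K_{t,t}$ minor has, as an induced subgraph, a $(k,\ell)$-constellation, a subdivision of the $r$-wall, or the line graph of such a subdivision. This is Theorem 1.3 of Chudnovsky, Hajebi and Spirkl [14], combined with a lemma of Aboulker et al. that appears as Lemma 2.2 in [14].

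For positive integer weights $\mu$, the *blow-up* $G^\mu$ replaces each vertex $v$ by a clique of $\mu(v)$ copies and joins all copies of adjacent vertices. Connected sets of $G^\mu$ project to connected sets of $G$, and two sets touch exactly when their projections do. So if $G$ has no $t$-cross, neither has $G^\mu$. Moreover,

$$\mathrm{tw}(G^\mu)+1=w(G,\mu). \tag{2}$$

For one inequality, replace each vertex in a bag by its copies. For the other, take a tree-decomposition of $G^\mu$ and put $v$ in those bags that contain all its copies. The result is a tree-decomposition of $G$, because every clique lies in a bag and a non-empty intersection of subtrees is a subtree.

## 3 THE BASIC APPROACH

Grohe [15] showed that, at bounded arity and unless FPT = W[1], constraint satisfaction is intractable on every recursively enumerable class of graphs of unbounded treewidth. Marx [3] obtained the exponent $\Omega(\mathrm{tw}/\log\mathrm{tw})$ from the ETH. Curticapean, Döring, Neuen and Wang [16] simplified his proof and removed the logarithm for dense graphs and certain random graphs. Chandrasekaran, Srebro and Harsha [17] gave conditional superpolynomial bounds for undirected models with binary variables. Our narrow classes are the counterpart of Marx's classes of bounded adaptive width [18]. Beyond those classes he excluded fixed-parameter algorithms for constraint satisfaction under the ETH, without a tight exponent [19].

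Tight bounds from clique problems are known when the graphs may be chosen. For the class of all networks, the logarithm in [2] can already be removed by applying the reduction given there to clique instances. Graphs excluding a fixed minor can be handled through their grid minors of linear size. Bringmann and Slusallek [20] reduced hyperclique detection to specially constructed graphs of given treewidth. Our task is to obtain such reductions inside a class that is given to us.

We represent each element of a prospective clique by a connected set of nodes, as in the clique embeddings of Fan, Koutris and Zhao [21]. To obtain a tight bound, the nodes used for $k$ elements must induce a graph of width $O(k)$. The remaining nodes can then be deleted if the class is hereditary, and given constant cardinality otherwise. A grid minor supplies the connected sets, but it gives no control over the other edges between its vertices, and these edges count towards both tw and $J$. Nor does large treewidth force an induced wall, as the layered wheels of Sintiari and Trotignon [22] show.

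We therefore introduce a weaker grid-like structure, called a frame, whose definition includes a bound on the width of the induced subgraph. If a graph has a large cross, we extract a frame from (F6). Otherwise we find many pairwise touching paths that can be swept simultaneously from one end to the other, and build the frame from these.

Several ingredients are borrowed. Minimal linkages are familiar from proofs of the grid theorem [23]. We use the path argument of Gyárfás [24], and we sample paths to obtain an induced structure, as do Korhonen and Lokshtanov [25]. The use of (F3) on linkages follows Campbell et al. [26], and our auxiliary Lemma 4 is a special case of their conjecture on treewidth and Hadwiger number; see also [27].

## 4 THE STRUCTURAL RESULT

Throughout this section, $k,\ell,t\ge2$.

**Definition 1** *A $(k,\ell)$-frame of width $w$ in a graph $G$ consists of $k$ disjoint connected sets, the rows, and $\ell$ disjoint connected sets, the columns, such that*

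- *every row touches every column, and*
- *the subgraph induced by the union of all rows and columns has a tree-decomposition in which each bag has at most $w$ row vertices and at most three column vertices.*

A row may intersect a column. We aim at a width close to $k$, however large $\ell$ is.

### 4.1 Graphs with a large cross

**Lemma 1** *For all $k,\ell$ there is a $t$ such that every graph with a $t$-cross has a $(k,\ell)$-frame of width $k+2$ that contains no clique of four vertices.*

**Proof.** Let $G'$ be the blow-up of $G$ with two copies of each vertex. Place one collection of the cross on the first copies and the other on the second copies. This gives an induced $K_{t,t}$ minor of $G'$. Choose $r$ large in terms of $k$ and $\ell$, choose $t$ by (F6), and let $H$ be the resulting induced subgraph of $G'$.

Two copies of one vertex have the same closed neighbourhood. A subdivided wall is triangle-free and has minimum degree two, so neither it nor its line graph contains such a pair. In a constellation with $\ell\ge2$, such a pair must constitute one of the $\ell$ paths, and deleting one of the two leaves a constellation. We may therefore regard $H$ as an induced subgraph of $G$. In all three cases, $H$ has no clique of four vertices.

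If $H$ is a constellation, the vertices of $S$ are the rows and the paths are the columns. Bags consisting of $S$ and one or two consecutive vertices of a path give the decomposition.

For the other cases, name the vertices of the hexagonal lattice $a_{i,j}$ and $b_{i,j}$, with $b_{i,j}$ adjacent to $a_{i,j}$, $a_{i+1,j}$ and $a_{i,j+1}$. For $i=2,4,\dots,2k$ and $j=2,4,\dots,2\ell$, take the rows and columns

$$a_{i,2}\,b_{i,2}\,a_{i,3}\,b_{i,3}\cdots b_{i,2\ell}
\qquad\text{and}\qquad
a_{2,j}\,b_{2,j}\,a_{3,j}\,b_{3,j}\cdots b_{2k,j}.$$

The union of these paths is an induced subgraph of the lattice, and hence of the $r$-wall. Let $K$ be its subdivision inside the subdivided wall. In $K$, each row shares an edge with each column, and between consecutive columns it has vertices that lie on no column.

Order the vertices of $K$ as follows. List the columns one after another, each in the direction displayed. Immediately after each $b_{i,j}$ with $i,j$ even and $j<2\ell$, insert the row vertices strictly between $b_{i,j}$ and $a_{i,j+2}$. All rows and columns are now increasing, and different columns span disjoint intervals.

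Suppose that $H$ is the subdivided wall. For each vertex $v$ of $K$, form a bag from $v$ and the ends $x$ of all edges $xy$ with $x<v\le y$. This is a path-decomposition of $K$. At most one such edge lies on each row, and at most one lies on a column, so a bag has at most $k+2$ vertices. If the edge $xy$ lies on no column while $x$ does, then $y$ immediately follows $x$ in the order, so $x$ is the predecessor of $v$. Each bag thus has at most three column vertices.

Suppose finally that $H$ is the line graph. We use the edge sets of the rows and columns of $K$. For each $v$, form a bag from the edges $xy$ of $K$ with $x\le v\le y$. These bags are a path-decomposition of the line graph of $K$. An increasing path contributes at most one edge to the bag of $v$, or at most two if it contains $v$. So a bag has at most $k+1$ row edges and at most two column edges. □

### 4.2 Graphs without a large cross

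A *linkage* is a set of disjoint paths, each with a first and a last vertex. A path may be a single vertex.

**Definition 2** *A linkage in $G$ is tight if there are sets $S_0,\dots,S_m$, with $m\ge1$, each consisting of one vertex from every path, such that*

- *$S_0$ is the set of first vertices and $S_m$ is the set of last vertices;*
- *from $S_{i-1}$ to $S_i$, the vertex on each path stays in place or moves to its successor;*
- *every edge of $G$ with both ends on the linkage lies in some $B_i=S_{i-1}\cup S_i$.*

The sets $B_1,\dots,B_m$ then form a path-decomposition of the subgraph induced by the linkage. Any subset of a tight linkage is tight, and so is any set of single vertices.

**Lemma 2** *If there are $M$ disjoint paths from a set $X$ to a set $Y$, then there is a tight linkage of $M$ such paths.*

**Proof.** Call a linkage with vertex set $U$ *minimal* if no linkage on a proper subset of $U$ has the same set of first vertices and the same set of last vertices. It suffices to show, by induction on $|U|$, that minimal linkages are tight. We may assume that some path has an edge.

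Let $S_0$ be the set of first vertices, and let $A\subseteq S_0$ contain those vertices $a$ that have a successor $a^+$. Form a directed graph on $A$, with an arc $a\to a'$ if $a$ has a neighbour other than $a'$ on the path of $a'$. Let $T$ be a strongly connected component that no arc leaves, and let $T^+$ be the set of successors of its vertices.

We claim that every neighbour of $T$ in $U$ belongs to $S_0\cup T^+$. If not, some $a\in T$ has a neighbour $y$ strictly beyond $a'^+$ on the path of some $a'$. Then $a'\in T$, so the arc $a\to a'$ lies on a directed cycle, possibly a loop. For each arc $c\to c'$ of this cycle, let a new path start at $c$, step to a neighbour other than $c'$ on the old path of $c'$, and follow that path to its end. Use $y$ for the arc $a\to a'$, and keep the paths outside the cycle. The new linkage has the same first and last vertices and avoids $a'^+$, which contradicts minimality.

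Now delete $T$. The remaining linkage starts at $S_1=(S_0\setminus T)\cup T^+$. It is minimal, since a smaller one could be extended by $T$, and so it is tight by induction. Prefix $S_0$ to its sequence. By the claim, $S_0\cup S_1$ contains every edge of $G[U]$ with an end in $T$. □

**Lemma 3** *For every $t$ there is a $u$ such that, for all $M\ge1$, every graph $G$ with no $t$-cross and with $\mathrm{tw}(G)+1\ge5uM$ has a tight linkage of $M$ paths, no $u$ of which are scattered.*

**Proof.** By (F2), choose $u\ge4t^2$ so that a bipartite graph with $u$ vertices on each side and no $K_{t,t}$ has at most $u^2/(4t^4)$ edges. As $G$ has no $t$-cross, we have:

(∗) Given two scattered collections of $u$ connected sets, independent uniformly chosen members of the two touch with probability at most $1/(4t^4)$.

Suppose that every tight linkage of $M$ paths includes $u$ scattered paths. We will construct a $t$-cross.

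Take a collection $\mathcal F$ as in (F1). For a vertex set $X$, let $\rho(X)$ be the least number of vertices needed to meet all members of $\mathcal F$ that touch $X$. Then $\rho(X\cup Y)\le\rho(X)+\rho(Y)$. Call a connected set $X$ a *hub* if $\rho(X)\ge M$.

*Step 1: there are $u$ scattered hubs.* Let $H$ be the set of vertices $v$ for which $\{v\}$ is a hub. If $|H|\ge M$, then $M$ of these vertices form a tight linkage, and $u$ of them are scattered. Otherwise, let $G'=G-H$, and let $\mathcal F'$ consist of the members of $\mathcal F$ that avoid $H$. At least $5uM-M\ge4uM$ vertices are needed to meet all members of $\mathcal F'$.

We grow an induced path in $G'$ that touches all members of $\mathcal F'$. These members lie in one component $C_0$ of $G'$; choose $v_1\in C_0$. Suppose that we have an induced path $v_1\cdots v_i$ and a component $C_{i-1}$ of $G'-N[\{v_1,\dots,v_{i-1}\}]$ that meets $N[v_i]$ and contains all members not touching $\{v_1,\dots,v_{i-1}\}$. If some members do not touch $\{v_1,\dots,v_i\}$, then, as they touch each other, they lie in one component $C_i$ of $G'-N[\{v_1,\dots,v_i\}]$. This is a proper subset of $C_{i-1}$.

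Choose $v_{i+1}\in C_{i-1}\setminus C_i$ with a neighbour in $C_i$. This vertex lies in $N[\{v_1,\dots,v_i\}]$ but not in $N[\{v_1,\dots,v_{i-1}\}]$, and it differs from $v_i$. It therefore extends the induced path and maintains the invariant. Since the components shrink, we end with an induced path $P$ that touches all of $\mathcal F'$, so $\rho(P)\ge4uM$.

Starting at one end of $P$, repeatedly cut off a shortest segment that is a hub. Every vertex of $P$ has $\rho<M$, so every segment has $\rho<2M$, and the remainder has $\rho<M$. Hence there are at least $2u$ segments. As $P$ is induced, alternate segments are scattered.

*Step 2: connecting the hubs.* Let $X_1,\dots,X_u$ be scattered hubs, and let $a,b$ be indices, possibly equal. Any set of fewer than $M$ vertices misses a member of $\mathcal F$ touching $X_a$ and a member touching $X_b$. The union of these two members is connected, so the set does not separate $N[X_a]$ from $N[X_b]$. By Menger's theorem, Lemma 2 and our supposition, there is a scattered collection $\mathcal P_{ab}$ of $u$ paths, each touching both $X_a$ and $X_b$.

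*Step 3: choosing the cross.* Choose indices $a_1,\dots,a_t,b_1,\dots,b_t$ independently and uniformly from $\{1,\dots,u\}$. Then choose paths $P_{ij}\in\mathcal P_{a_ib_j}$ independently and uniformly. A repetition among the $a_i$ or among the $b_j$ has probability at most $t^2/u\le1/4$.

Let $j\ne j'$. By (∗), the path $P_{ij}$ touches $X_{b_{j'}}$ with probability at most $1/(4t^4)$, as we see by conditioning on $a_i$ and $b_j$. Conditioning on all indices gives the same bound for the event that $P_{ij}$ touches $P_{i'j'}$. There are at most $2t^4$ events of these two kinds, so some outcome has none of them and no repetition.

For this outcome, the sets $Y_j=X_{b_j}\cup P_{1j}\cup\dots\cup P_{tj}$ are connected and scattered. Each of them touches each of the scattered sets $X_{a_1},\dots,X_{a_t}$. This is a $t$-cross, a contradiction. □

**Lemma 4** *For every $t$ there is a $c_t$ such that $\mathrm{tw}(G)+1\le c_t\cdot\mathrm{had}(G)$ for all graphs $G$ without a $t$-cross.*

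**Proof.** Take $u$ from Lemma 3, and put $c_t=10u^2$ and $M=2u\cdot\mathrm{had}(G)$. If the inequality fails, the lemma applies. Contracting its paths and deleting all other vertices gives a minor with $M$ vertices and independence number below $u$. By (F3), the Hadwiger number of this minor exceeds $\mathrm{had}(G)$, which is impossible. □

**Lemma 5** *For all $t$ and $\varepsilon>0$ there is a $k_0$ with the following property. For all $k\ge k_0$ and all $\ell$, every graph of sufficiently large treewidth with no $t$-cross and no clique of $t$ vertices has a $(k,\ell)$-frame of width $(1+\varepsilon)k$.*

**Proof.** We take $k_0\ge t$. By Lemma 3 and Ramsey's theorem, the graph $G$ has a tight linkage with as many pairwise touching paths as we wish. Let $S_i$ and $B_i$ be as in Definition 2.

For a path $P$ of the linkage and $1\le x\le y\le m$, let $P[x,y]=P\cap(B_x\cup\dots\cup B_y)$. Its *interior* is $P[x,y]\setminus(B_x\cup B_y)$, which is a subpath or empty. We divide $P[x,y]$ into at most five *pieces*: the interior, numbered 0, and the remaining single vertices, numbered from 1 to at most 4. A vertex of the interior occurs only in bags with index strictly between $x$ and $y$. Hence, for $y\le x'$, an interior taken over $[x,y]$ never touches one taken over $[x',y']$.

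*Step 1: rows and columns.* Choose $s$ so that every graph on $s$ vertices has a clique of size $k+1$ or an independent set of size $t$. Choose $p$ so that every colouring of a $p\times p$ array with 25 colours has a monochromatic $s\times s$ subarray. Put $q=\ell\binom p{k+1}$.

Divide the linkage into two halves. For each $P$ in one half and $Q$ in the other, fix an edge between them and the index $\tau(P,Q)$ of a bag containing this edge. Apply (F5) to $\tau$, breaking ties arbitrarily. After possibly exchanging the halves, we obtain paths $P_1,\dots,P_p$ and $Q_1,\dots,Q_{pq}$, and indices $x_0\le\dots\le x_{pq}$, with

$$x_{b-1}\le\tau(P_a,Q_b)\le x_b\qquad\text{for all }a,b.$$

Fix $g\in\{1,\dots,q\}$ and let $[x,y]=[x_{(g-1)p},x_{gp}]$. For $1\le a\le p$ and $(g-1)p<b\le gp$, the fixed edge joins a piece of $P_a[x,y]$ to a piece of $Q_b[x_{b-1},x_b]$. Colour $(a,b)$ by the numbers of these two pieces. A monochromatic subarray gives $s$ pieces of different paths $P_a$ and $s$ pieces of different paths $Q_b$, with each of the former touching each of the latter. On either side, the pieces are all interiors or all single vertices.

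Any $s$ vertices of $G$ include $t$ independent ones, and the interiors of the paths $Q_b[x_{b-1},x_b]$ are scattered. So the $Q$-side includes $t$ scattered pieces. As there is no $t$-cross, the $P$-side does not. Its pieces must therefore be interiors, and by the choice of $s$, some $k+1$ of them pairwise touch.

By the choice of $q$, the same $k+1$ paths arise for $\ell$ values of $g$. Take $k$ of these paths as rows, and take the $\ell$ corresponding interiors of the remaining path as columns. The columns are disjoint, and each touches every row. Restrict the bags $B_i$ to the rows and columns. Each now has at most two column vertices and at most $2k$ row vertices.

*Step 2: reducing the width.* Let $s_0$ be such that every graph on $s_0$ vertices has a clique or an independent set of size $t$. Then $G$ has no $K_{s_0,s_0}$ subgraph, since independent sets in its two sides would form a $t$-cross.

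Fix $i$, and let $Y$ be the set of row vertices in $B_i$. By (F2), $G[Y]$ has $O(k^{2-1/s_0})$ edges, so its Hadwiger number is $O(k^{1-1/(2s_0)})$. By Lemma 4 and (F4), it has a path-decomposition $Y_1,\dots,Y_z$ with bags of size $O(k^{1-1/(2s_0)}\log k)$. The constants depend only on $t$, so we can choose $k_0$ to make this size at most $\varepsilon k$.

For a row $R$, the set $R\cap Y$ is a vertex or an edge. The indices $j$ for which $Y_j$ meets $R$ therefore form a non-empty interval $I_R$. Replace $B_i$ by bags $B_{i,1},\dots,B_{i,z}$. Each $B_{i,j}$ contains the column vertices of $B_i$ and, from each row $R$,

$$\begin{cases}R\cap S_{i-1}&\text{if $j$ precedes }I_R,\\ R\cap B_i&\text{if }j\in I_R,\\ R\cap S_i&\text{if $j$ follows }I_R.\end{cases}$$

At most $\varepsilon k$ rows contribute two vertices to a new bag. An edge inside $Y$ lies in some $Y_j$, and then also in $B_{i,j}$. An edge of $B_i$ between a column and a row $R$ lies in $B_{i,j}$ for $j\in I_R$, and an edge between its column vertices lies in every $B_{i,j}$.

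A row vertex of $B_i$ occupies an initial segment of the new bags if it belongs only to $S_{i-1}$, a final segment if it belongs only to $S_i$, and all of them if it belongs to both. So, after making the replacement for every $i$, the bags containing a given vertex are still consecutive. This is the required decomposition. □

**Theorem 1** *Let $\mathcal G$ be a class of graphs of unbounded treewidth and bounded clique size, and let $\varepsilon>0$. For all sufficiently large $k$ and all $\ell$, some member of $\mathcal G$ has a $(k,\ell)$-frame of width $(1+\varepsilon)k$.*

**Proof.** If members of $\mathcal G$ have $t$-crosses for all $t$, apply Lemma 1 with $k\ge2/\varepsilon$. Otherwise, apply Lemma 5 with a $t$ that exceeds the sizes of all crosses and cliques in the class. □

## 5 THE COMPLEXITY RESULTS

### 5.1 The reduction

**Definition 3** *Let $k>h\ge2$. An $(h,k)$-model in a DAG $D$ consists of connected sets $Z_1,\dots,Z_k$ of $\mathrm{mor}(D)$, any $h$ of which are met by a single family. The load $\lambda(v)$ of a node is the number of indices $i$ with $v\in Z_i$. The model has width $W=w(\mathrm{mor}(D),\lambda)$ and family load $L=\max_v\lambda(F_v)$.*

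For $h=2$, the condition says that the sets pairwise touch. We always have $L\ge h$.

**Example 1** *The pair DAG $D_m$ has $m$ roots and, for every two roots, one sink with these two as its parents. For $m\ge3$, the roots, taken as singletons, form a $(2,m)$-model with $W=m$ and $L=2$.*

Fix a DAG $D$ with an $(h,k)$-model. Given an instance of $(h,k)$-CLIQUE, we construct a network on $D$. We may not add nodes to compute a conjunction, as is done in [2], so we pass its value along the existing arcs.

For every $i$ and every $v\in Z_i$, the node $v$ has a *label* $z_{v,i}\in N_i\cup\{\bot\}$. The labels at the nodes of a family determine its *score*:

- the score is 2 if no label is $\bot$, labels with the same index $i$ agree, and any $h$ labels with different indices form a hyperedge;
- the score is 1 if there is at least one label and all labels are $\bot$;
- the score is 0 otherwise.

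A value of a non-sink $v$ consists of its labels and a *status* in $\{0,1,2\}$. Given the values of the parents, the labels are drawn uniformly. The status is then the minimum of the score of $F_v$ and the statuses of the parents.

The labels of a sink occur in its own family only. We define its status as the largest value of the same minimum over all choices of its labels. This is a function of the values of its parents. Sinks are deterministic variables with values TRUE and FALSE.

Fix a node $v_0\in Z_1$ and a sink $X$ reachable from $v_0$, possibly $v_0$ itself. The sink $X$ is TRUE if and only if its status is 2. Every other sink is TRUE if and only if its status is at least 1. The evidence $\mathbf e$ states that all sinks other than $X$ are TRUE, and the query is $X=\text{TRUE}$. In Example 1, each root thus guesses one vertex of a clique, and each sink tests one edge.

**Theorem 2** *Let $D$ be a fixed DAG with an $(h,k)$-model of width $W$ and family load $L$. Then $(h,k)$-CLIQUE reduces in time $O(n^{L+1})$ to POSITIVE INFERENCE on $D$, with $\|\mathcal B\|=O(n^{L+1})$ and $J(\mathcal B)=O(n^W)$. If $D$ has a single sink, no evidence is used.*

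**Proof.** We have $d_v\le3(n+1)^{\lambda(v)}$ for every node. As $D$ is fixed, this gives the bound on $J$. Each table has $O(n^L)$ entries of $O(\log n)$ bits and is computed by enumerating the labels and statuses of one family. This gives the bounds on time and size.

If all labels are $\bot$, then all scores are positive, so $\Pr(\mathbf e)>0$. If $z_1,\dots,z_k$ is a solution of the clique instance, then the labels $z_{v,i}=z_i$ give every family score 2. Hence $\Pr(X=\text{TRUE},\mathbf e)>0$.

Conversely, consider an assignment of positive probability in which all sinks are TRUE, and give each sink labels that attain its status. Every node has a directed path to a sink, and statuses do not increase along arcs. So all families have positive score, and $F_{v_0}$ has score 2.

Every edge of $\mathrm{mor}(D)$ lies in a family and $Z_i$ is connected, so all labels with index $i$ have a common value $z_i$. The score of $F_{v_0}$ gives $z_1\ne\bot$. For every $i$, some family meets both $Z_1$ and $Z_i$, so $z_i\ne\bot$. All scores are therefore 2. Any $h$ of the $z_i$ occur together in a family, and so they form a hyperedge. □

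Consequently, if an algorithm with running time (1) works on a DAG with such a model, then

$$\kappa_h\,k\le aW+b(L+1). \tag{3}$$

The DAG and the model are built into the resulting algorithm for $(h,k)$-CLIQUE. Hence we need neither $f$ nor the class to be computable.

Frames yield models. Given a $(k,\binom kh)$-frame with rows $R_1,\dots,R_k$, index its columns $C_T$ by the $h$-element subsets $T$ of $\{1,\dots,k\}$, and put

$$Z_i=R_i\cup\bigcup_{T\ni i}C_T. \tag{4}$$

These sets are connected, and any $h$ of them have a common vertex. A vertex receives load at most 1 from the rows and at most $h$ from the columns.

### 5.2 Hereditary classes

**Theorem 3** *Let $\mathcal D$ be a hereditary class of DAGs of bounded indegree and unbounded treewidth. If POSITIVE INFERENCE on $\mathcal D$ can be decided in time*

$$f(D)\cdot\|\mathcal B\|^{o(\mathrm{tw}(\mathrm{mor}(D)))}$$

*for some function $f$, then $\kappa_h=0$ for every $h\ge2$.*

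**Proof.** Let $\Delta$ bound the indegree. In a tree-decomposition of the skeleton of a DAG, replace every node by its family. A node $v$ then lies in the bags that contained $v$ or a child of $v$, and these form a subtree. We obtain a tree-decomposition of the moralised graph whose bags are at most $\Delta+1$ times as large. The skeletons of the members of $\mathcal D$ therefore have unbounded treewidth. Their cliques have at most $\Delta+1$ vertices, since the topologically last node of a clique has all the others as parents.

Fix $h$. By Theorem 1, for all large $k$ some skeleton has a $(k,\binom kh)$-frame of width $2k$. Delete all nodes outside the frame. The resulting DAG belongs to $\mathcal D$, and its moralised graph has treewidth below $(\Delta+1)(2k+3)$. The sets (4) form an $(h,k)$-model in it with $L\le(h+1)(\Delta+1)$.

Bound the exponent of the assumed algorithm by a non-decreasing function $g\ge1$ with $g(w)=o(w)$. By Theorem 2,

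$$\kappa_h\,k\le(L+1)\cdot g\big((\Delta+1)(2k+3)\big).$$

The right-hand side is $o(k)$, so $\kappa_h=0$. □

Applied to the DAGs of indegree at most two, Theorem 3 implies the main theorem of [2], because the ETH implies $\kappa_2>0$. The indegree condition cannot simply be omitted. Complete DAGs form a hereditary class of unbounded treewidth, but one family contains all nodes, so $J\le\|\mathcal B\|$.

**Corollary 1** *Assume $\kappa_2>0$, and let $\mathcal G$ be a hereditary class of graphs of unbounded treewidth. Then constraint-satisfaction instances $\mathcal I$ with constraints of arity two and primal graph $G\in\mathcal G$ cannot be decided in time $f(G)\cdot\|\mathcal I\|^{o(\mathrm{tw}(G))}$.*

**Proof.** For all large $k$, the class contains either $K_k$ or, by Theorem 1, the graph induced by a $(k,\binom k2)$-frame of width $2k$. Either graph is connected, has treewidth at most $2k+2$, and has $k$ pairwise touching connected sets with load at most 3. Let the values of a vertex be its tuples of labels. Require for each edge that its two ends, scored as if they were a family, have score 2. As in Theorem 2, this instance is satisfiable exactly when the $(2,k)$-CLIQUE instance has a solution. Its size is $O(n^7)$, so the stated running time would give $\kappa_2k=o(k)$. □

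### 5.3 Arbitrary classes

We now drop the closure condition and measure the running time against $J$. Part (i) of the next theorem is essentially known [18, 28] and is included to complete the classification.

**Theorem 4** *Let $\mathcal D$ be any class of DAGs.*

*(i) If $\mathcal D$ is narrow, then inference on $\mathcal D$ takes polynomial time.*

*(ii) If $\mathcal D$ is wide, then $\alpha(\mathcal D)\ge\kappa_2/c$ for a finite constant $c\geq 1$ that depends on $\mathcal D$.*

*(iii) If $\mathcal D$ has bounded indegree and unbounded treewidth, then $\alpha(\mathcal D)\ge\kappa_2$. Equality holds for the class of pair DAGs.*

*(iv) If the moralised graphs of $\mathcal D$ have bounded clique size and unbounded treewidth, then $\alpha(\mathcal D)\ge\sup_h\kappa_h$.*

**Proof.** For a network on $D$, put $G=\mathrm{mor}(D)$ and $\mu(v)=\lceil\log d_v\rceil$. Then $\log d_v\le\mu(v)\le2\log d_v$.

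*Part (i).* By (2), the graph $G^\mu$ has treewidth below $2\log J=O(\log\|\mathcal B\|)$. A tree-decomposition of width $O(\mathrm{tw})$ can be found in time $2^{O(\mathrm{tw})}$ times a polynomial [29]. The proof of (2) turns it into a junction tree with tables of polynomial size.

For the lower bounds, fix an algorithm on $\mathcal D$ with running time (1).

*Part (iv).* Let $t$ bound the clique size, and fix $h$ and $\varepsilon>0$. By Theorem 1, for all large $k$ some moralised graph of the class has a $(k,\binom kh)$-frame of width $(1+\varepsilon)k$. Consider the model (4). Nodes outside the frame have load zero and can be added to every bag, so $W\le(1+\varepsilon)k+3h$. Every family is a clique, so $L\le(h+1)t$. Dividing (3) by $k$ and letting $k$ grow gives $\kappa_h\le(1+\varepsilon)a$. This holds for all $h$ and $\varepsilon$.

*Part (ii).* Suppose first that the moralised graphs have $t$-crosses for all $t$. Lemma 1 and (4) then give $(2,k)$-models with $W\le k+8$ and $L\le9$ for all $k\ge3$. By (3), $a\ge\kappa_2$.

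Otherwise, there is a $t$ such that none of these graphs has a $t$-cross. Let $c=c_t$ be the constant of Lemma 4. As $\mathcal D$ is wide, for every $r$ there is a network on a member of $\mathcal D$ with $J>\|\mathcal B\|^r$. Its blow-up $G^\mu$ has no $t$-cross. For $k=\mathrm{had}(G^\mu)$, equation (2) and Lemma 4 give

$$r\log\|\mathcal B\|\le w(G,\mu)\le ck .$$

In particular, $k$ tends to infinity with $r$.

Take $k$ disjoint, pairwise touching connected sets in $G^\mu$ and project them to $G$. The projections form a $(2,k)$-model with $\lambda\le\mu$. Thus $W\le ck$ and

$$L\le\max_v\mu(F_v)\le2\log\|\mathcal B\|\le2ck/r .$$

By (3), $\kappa_2\le ac+2bc/r+b/k$. Letting $r$ grow gives $a\ge\kappa_2/c$.

*Part (iii).* If the moralised graphs have bounded clique size, part (iv) applies. Otherwise they contain cliques of every size $k$. The vertices of such a clique form a $(2,k)$-model with $W=k$ and $L\le\Delta+1$, where $\Delta$ bounds the indegree. Again (3) gives $a\ge\kappa_2$.

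For the matching upper bound, let $a'>\kappa_2$. Choose $k$ and $c'\ge2$ with $c'/k\le a'$ such that $(2,k)$-CLIQUE can be decided in time $O(n^{c'})$. On a pair DAG, $\Pr(x,\mathbf e)>0$ holds exactly when the roots can be given values with two properties. Each value must have positive prior probability and agree with $x$ and $\mathbf e$. Each sink must have a value that agrees with $x$ and $\mathbf e$ and has positive probability given its two parents. These are constraints on single roots and on pairs of roots.

The roots form a clique of the moralised graph, so the product of their cardinalities is at most $J$. Distribute them over $k$ groups, always adding the next root to a group whose product of cardinalities is smallest. Before an addition this product is at most $J^{1/k}$, so every group ends with at most $J^{1/k}\|\mathcal B\|$ joint assignments.

Let $N_i$ consist of the assignments to group $i$, padded with isolated elements. Join two assignments from different groups if together they satisfy all constraints on the roots of these groups. The $k$-cliques correspond to the solutions. We can build and decide this instance in time $J^{c'/k}\|\mathcal B\|^{O(1)}$. The inference exponent of the pair DAGs is therefore at most $a'$, for every $a'>\kappa_2$. □

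**Corollary 2** *Every wide class of DAGs has a positive inference exponent if and only if $\kappa_2>0$.*

**Proof.** One direction is part (ii). For the other, the class of pair DAGs is wide, since binary variables with uniform tables on $D_m$ give $J\ge2^m$ and $\|\mathcal B\|=m^{O(1)}$. By part (iii), its exponent is $\kappa_2$. □

## 6 CONCLUSIONS

The theorem of Kwisthout, Bodlaender and van der Gaag loses a logarithm, concerns algorithms for all networks, and rests on the ETH. Theorem 3 removes the logarithm on every hereditary class of bounded indegree and unbounded treewidth, and it needs only that some $\kappa_h$ is positive. Theorem 4 addresses their question about special structure. If $\kappa_2>0$, then no restriction on the graph allows more than a polynomial improvement on junction-tree propagation in the sense of (1). If $\kappa_2=0$, then some restriction does.

The DAGs with planar moralised graphs form a hereditary class of indegree at most three and unbounded treewidth, so Theorem 3 applies to them. Part (iv) of Theorem 4 applies to each of their subclasses of unbounded treewidth. Under the stronger assumption $\sup_h\kappa_h=1$, no such subclass admits time $f(D)\cdot J^{1-\varepsilon}\cdot\|\mathcal B\|^{O(1)}$ for any $\varepsilon>0$.

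Three limitations remain. Our reductions use variables with many values, and so give no bounds for binary networks. For classes that are not hereditary, our bounds are in terms of $J$ and do not establish Marx's conjecture in terms of treewidth. Finally, we do not know whether the constant in part (ii) of Theorem 4 can be made independent of the class when the indegree is unbounded.
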